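# Label-Only Model Inversion Against Convex Evaluators: A Sharp Threshold from a Gaussian Centerpoint Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative model inversion attacks are scored by an evaluation classifier that the attacker cannot query. The label-only attack BREP-MI draws a random latent point of the target class and tries to improve it by moving toward the center of the class. We determine when any attack can guarantee such an improvement, in the worst case over target models. We assume that the latent prior is standard Gaussian and that the evaluator accepts a convex set of latent points.

Let the target class have prior mass at least $p=e^{-L}$, and let the evaluator reject at most a fraction $\varepsilon$ of it. As $p\to0$, there is a sharp threshold at $\varepsilon=(1+o(1))\frac{\ln L}{2L}$. Below it, a non-adaptive label-only attack succeeds with probability arbitrarily close to one, in every latent dimension $d$. Above it, if $d\ge 2L/\ln L$, there is a target on which every attack, even a whitebox one, has worst-case error at least $(1-o(1))\varepsilon$. The random initial point already achieves error $\varepsilon$.

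The main ingredient is a dimension-free centerpoint theorem: every set of Gaussian measure $e^{-L}$ admits a point of halfspace depth at least $(\frac12-o(1))\frac{\ln L}{L}$, and the constant $\frac12$ is optimal. We do not show that the optimal attack is computationally efficient. A variant running in time polynomial in $d$ and $1/p$ handles $\varepsilon\le 1/(2000L)$.

## 1. Introduction

A classifier trained on private images can reveal what those images look like. Model inversion (MI) attacks exploit this by synthesizing a representative input for a chosen class [2]. Current attacks search the latent space of a generator trained on public data. A reconstruction counts as a success when a second, independently trained classifier assigns it to the chosen class [3, 4].

Kahla, Chen, Just and Jia [1] showed that predicted labels suffice for such an attack. Their algorithm, BREP-MI, samples latent points until one receives the target label. It then pushes that point away from the decision boundary, on the premise that the center of a class represents it well. On CelebA, the evaluator's acceptance rate rises from 23% at the smallest search radius to about 76% at termination.

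Their analysis concerns the direction of one update. It leaves open whether a center of one classifier's class must be accepted by another classifier. We ask how much any attack can guarantee to gain over its random initial point, and which center it should seek.

For evaluators with convex classes, the right center is a point of large halfspace depth. The general centerpoint theorem guarantees depth only $1/(d+1)$. However, a class that can be found by sampling has non-negligible prior mass, and we show that this mass replaces the dimension. No assumption on the shape of the target class is needed.

Our contributions are as follows, with $L=\ln(1/p)$ large, a Gaussian prior and convex evaluators.

**(1)** We prove a centerpoint theorem with the asymptotically exact depth $\frac{\ln L}{2L}$ (Theorem 1).

**(2)** We give a label-only attack that succeeds whenever the initial error is below this threshold (Theorem 2). A polynomial-time variant comes within a factor $O(\ln L)$ of it (Theorem 3).

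**(3)** We construct ReLU targets on which, above the threshold, whitebox access removes only a vanishing fraction of the initial error (Theorem 4).

**(4)** We show that the point farthest from the boundary and the class centroid can both fail far below the threshold (Proposition 5).

## 2. Related Work

**Model Inversion Attacks.** Latent-space inversion with a separate evaluator was developed for whitebox access in [3, 4] and for labels in [1]. Smith, Torp and Breuer [5] report that measured leakage depends on which evaluator is used. This motivates guarantees that hold for a whole family of evaluators. We know of no earlier threshold result of this kind.

**Centerpoint Theorems.** Halfspace depth is due to Tukey [6]. By Rado's theorem [7], every probability measure on $\mathbb R^d$ has a point of depth at least $1/(d+1)$. For log-concave measures the centroid has depth at least $1/e$ [8, 9]. Fradelizi et al. [10] give the sharp form for Gaussian measure restricted to a convex set. Theorem 1 treats arbitrary sets. A standard cutting argument gives order $1/L$ (Proposition 6), which may be folklore. That order is optimal for general log-concave priors, but not for the Gaussian.

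**Solid Angles.** The closest result is by Karasev, Kynčl, Paták, Patáková and Tancer [11]: every $n$-simplex has a normalized solid angle of at most $e^{-(1/2-o(1))n\ln n}$. This is a special case of Theorem 1. To see it, move the $n+1$ vertex cones to the origin, and mix the Gaussians conditioned on them with equal weights. The mixture has maximum depth at most $1/(n+1)$, and its density relative to the Gaussian is at most the reciprocal of the smallest angle.

In that case the dimension is tied to the depth, and the support is known. In ours, the dimension is unbounded and the halfspaces that witness low depth may overlap arbitrarily. Our extremal example uses the regular simplex, whose solid angle was estimated by Rogers (see [11]).

**Computing Deep Points.** Polynomial-time algorithms for depth $\Omega(1/d)$ appear in [12, 13, 14]. Theorem 3 uses the prior to obtain depth independent of $d$. Its trimming loop adapts the outlier removal idea of Dunagan and Vempala [15], with a likelihood ratio against the prior in place of Mahalanobis distance.

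## 3. Threat Model

**Data knowledge.** The attacker has a generator $G$ with latent space $\mathbb R^d$. The latent prior $\gamma$ is standard Gaussian.

**Target models.** For a target label $c^*$, let $A=\{x:\hat y(G(x))=c^*\}$, where $\hat y$ is the target model's predicted label. We assume only that $A$ is a Borel set with $\gamma(A)\ge p=e^{-L}$, and that $p$ is known. The initial point of BREP-MI then has law
$$\mu=\gamma(\,\cdot\mid A)\le e^L\gamma .$$

**Model knowledge.** A label-only attacker can test whether a point lies in $A$. A whitebox attacker knows the whole target model. Neither can query the evaluator.

**Evaluators.** Let $E$ be the set of latent points that the evaluator assigns to $c^*$. Its *initial error* is $\mu(E^c)$. For $\varepsilon<1$, we call the evaluator *$\varepsilon$-admissible* if $E$ is convex and $\mu(E^c)\le\varepsilon$. Convexity holds for every multiclass evaluator that is linear in the latent variable. It need not hold for deep evaluators.

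Some restriction on $E$ is necessary. Let $F$ be the distribution function of $x_1$ under $\mu$, and reject $x$ when $F(x_1)$ lies in a uniformly random arc of length $\varepsilon$ in $\mathbb R/\mathbb Z$. This evaluator has initial error $\varepsilon$ and rejects every fixed point with probability $\varepsilon$.

**Attack goal.** The attack outputs a point $z$ and succeeds if $z\in E$, as in the attack accuracy of [1]. We do not require $z\in A$. Returning the initial point fails with probability at most $\varepsilon$.

## 4. Algorithm Design

We first reduce the attack to maximizing depth. We then give the algorithm and its guarantees.

### 4.1. Problem Formulation

The halfspace depth of a point and the maximum depth of a measure are
$$D_\mu(z)=\inf_{|a|=1}\mu\{x:\langle a,x-z\rangle\ge0\},\qquad D(\mu)=\sup_z D_\mu(z).$$
When $\mu$ has a density, hyperplanes are null and the infimum is attained.

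Suppose that $z$ lies outside a convex set $E$. By separation, some open halfspace with $z$ on its boundary misses $E$, so $D_\mu(z)\le\mu(E^c)$. Therefore
$$D_\mu(z)>\varepsilon\quad\Longrightarrow\quad\text{every $\varepsilon$-admissible evaluator accepts } z. \tag{1}$$

### 4.2. The Depth-MI Algorithm

The algorithm repeats the initialization of BREP-MI and aggregates the accepted points. For a mean and a positive definite covariance $\theta=(z,\Lambda)$, define
$$\ell_\theta(x)=\ln\frac{dN(z,\Lambda)}{d\gamma}(x)=\tfrac12\Big(|x|^2-(x-z)^\top\Lambda^{-1}(x-z)-\ln\det\Lambda\Big).$$
For a finite set $S$, let $\theta_S$ be its mean and covariance, both normalized by $|S|$.

> **Algorithm 1: Depth-MI.** Input: the label oracle, $p$, and a sample size $n$.
>
> 1. Query $\lceil 2n/p\rceil$ independent points drawn from $\gamma$.
> 2. Let $S$ be the first $n$ points labeled $c^*$. If there are fewer, return $0$.
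> 3. *Median variant:* return a point of maximum depth for the uniform measure on $S$.
> 4. *Trimmed variant:* while $|S|>2n/3$ and some $x\in S$ has $\ell_{\theta_S}(x)<-20L$, delete one such point and recompute $\theta_S$. Then return the mean of $S$.

### 4.3. Attack Justification

Throughout, $L_0$ is a sufficiently large absolute constant.

**Theorem 1 (Gaussian centerpoint theorem).** *Let $\mu\le e^L\gamma$ be a probability measure on $\mathbb R^d$.*

*(a) Let $T\ge2$ be an integer and $0<\eta\le\frac12$. If $D(\mu)\le(1-\eta)/T$, then*
$$L+\ln\frac2\eta\ \ge\ \frac T2\,\ln\frac{\eta T^2}{1000\,(T+L)}. \tag{2}$$

*(b) If $L\ge L_0$, then*
$$D(\mu)\ \ge\ \frac{\ln L-5\ln\ln L}{2L}.$$

*(c) Conversely, if $L\ge L_0$ and $d\ge 2L/\ln L$, some set $A$ with $\gamma(A)\ge e^{-L}$ has $D(\gamma(\cdot\mid A))\le\frac{\ln L}{2L}$.*

Parts (a) and (b) are proved in Appendix A, and part (c) in Appendix C. The idea is as follows. If every point has low depth, then some halfspaces of small mass have positively dependent normals. We select $T$ of them whose normals generate a wide cone. Deleting these halfspaces leaves mass at least $\eta$, and mass at least $\eta/2$ projects into a single $T$-dimensional simplex. That simplex has Gaussian measure about $T^{-T/2}$, which forces $L$ to be at least about $\frac T2\ln T$.

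**Theorem 2.** *Let $L\ge L_0$, $0<\beta\le\frac12$ and $\varepsilon\le\frac{\ln L-6\ln\ln L}{2L}$. The median variant, with $O\big((d+\ln\frac1\beta)L^2/p\big)$ non-adaptive label queries, returns with probability at least $1-\beta$ a point that all $\varepsilon$-admissible evaluators accept.*

**Theorem 3.** *Let $L\ge1$, $0<\beta\le\frac12$ and $\varepsilon\le\frac1{2000L}$. The trimmed variant has the same guarantee with $O\big((d+L+\ln\frac1\beta)^4/p\big)$ non-adaptive label queries. It uses $\mathrm{poly}(d,1/p,\ln\frac1\beta)$ real arithmetic operations, including logarithms.*

Both theorems hold for every target with $\gamma(A)\ge p$. They are proved in Appendix B.

## 5. Evaluation

Our evaluation uses constructions rather than experiments. It addresses four questions. (1) Can a stronger attacker pass the threshold? (2) Do simpler centers reach it? (3) How much does the prior matter? (4) Are about $1/p$ queries needed? The numbered statements are proved in Appendix C.

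**Whitebox Attacks Above the Threshold.**

**Theorem 4.** *Let $m\ge2$ be an integer with $(m-1)\ln(2\pi e m)\le2L$. Let $d\ge m-1$ and $1/m\le\varepsilon<1$. There are a ReLU target with $\gamma(A)\ge e^{-L}$ and a distribution over $\varepsilon$-admissible linear evaluators such that every point of $\mathbb R^d$ is rejected with probability at least $(1-2/m)\varepsilon$. If $\varepsilon m$ is an integer, this probability is at least $\varepsilon$. For $L\ge L_0$, one may take $m=\lceil 2L/\ln L\rceil$.*

The bound holds point by point. It therefore applies to every randomized attack, whatever its access to the target and its running time. Theorems 2 and 4 together give the following picture, for any fixed $c>0$, as $L\to\infty$ with $d\ge2L/\ln L$.

| Bound $\varepsilon$ on the initial error | Optimal worst-case error, label-only or whitebox |
|---|---|
| $\varepsilon\le(1-c)\frac{\ln L}{2L}$ | arbitrarily close to $0$ |
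| $\varepsilon\ge\frac{\ln L}{2L}$ | $(1-o(1))\,\varepsilon$ |

Theorem 4 also applies at practical sizes. For $p=10^{-3}$ we may take $m=4$ and $\varepsilon=3/4$. The initial accuracy is then 25%, and no attack does better. Gains like those measured in [1] must therefore rely on more than the class mass, the initial accuracy and convexity of the evaluator.

**Other Centers.** The design in [1] is motivated by the centroid of the class, and it seeks the point farthest from the boundary.

**Proposition 5.** *(a) For every $\varepsilon>0$, there are a three-class linear target with $\gamma(A)\ge\frac12$ and a halfspace evaluator of initial error at most $\varepsilon$ that rejects every point of $A$ farthest from the boundary.*

*(b) For every $p\le\frac1{100}$, there are a target with $\gamma(A)\ge p$ and a halfspace evaluator of initial error $3p$ that rejects the centroid of $\mu$.*

Part (a) concerns the objective of BREP-MI, rather than a particular run of it. Part (b) needs a nonconvex target class, since for convex $A$ the centroid has depth at least $1/e$ [9]. Trimming thus raises the worst-case tolerance of the centroid from $O(p)$ to $\Omega(1/\ln(1/p))$.

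**Other Priors.** The factor $\ln L$ does not extend to all log-concave priors.

**Proposition 6.** *Let $L\ge1$. If $\nu$ has a log-concave density and $\mu\le e^L\nu$, where both are probability measures, then $D(\mu)\ge\frac1{6(L+1)}$. For $\nu$ uniform on a simplex of dimension $\lfloor L\rfloor$, some set $A$ with $\nu(A)\ge e^{-L}$ has $D(\nu(\cdot\mid A))\le1/L$.*

**Query Budget.** Split $\mathbb R^d$ into $k=\lfloor1/p\rfloor$ parallel slabs of equal mass. Let $A=E$ be a uniformly random slab, and give all other points one common label. The initial error is zero. An attack with $Q$ queries can succeed only if $A$ contains one of the $Q$ queries, or the output, that it produces when every answer is negative. So it succeeds with probability at most $(Q+1)/k$. For constant $\beta$, the query count in Theorem 2 is therefore optimal up to a factor $O(dL^2)$.

## 6. Conclusion

For a Gaussian prior and convex evaluators, worst-case model inversion has a sharp threshold at initial error $(1+o(1))\frac{\ln L}{2L}$. Labels suffice below it, and whitebox access gives essentially no gain above it. The asymptotic constant takes effect only for very large $L$. For moderate $L$, Proposition 6 gives the better lower bound on depth. We leave open whether the exact threshold can be reached in polynomial time, and how the optimal number of queries depends on $d$.

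## References

[1] M. Kahla, S. Chen, H. A. Just, R. Jia. Label-only model inversion attacks via boundary repulsion. CVPR, 2022. arXiv:2203.01925.

[2] M. Fredrikson, S. Jha, T. Ristenpart. Model inversion attacks that exploit confidence information and basic countermeasures. CCS, 2015.

[3] Y. Zhang, R. Jia, H. Pei, W. Wang, B. Li, D. Song. The secret revealer: Generative model-inversion attacks against deep neural networks. CVPR, 2020.

[4] S. Chen, M. Kahla, R. Jia, G.-J. Qi. Knowledge-enriched distributional model inversion attacks. ICCV, 2021.

[5] S. Smith, R. Torp, A. Breuer. Adaptive model inversion attacks generalize a privacy-robustness tradeoff. arXiv:2610.07677.

[6] J. W. Tukey. Mathematics and the picturing of data. Proc. ICM, 1975.

[7] R. Rado. A theorem on general measure. J. London Math. Soc., 1946.

[8] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.

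[9] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[10] M. Fradelizi, D. Langharst, J. Liu, F. Marín Sola, S. Tang. Grünbaum's inequality for Gaussian and convex probability measures. arXiv:2507.06759.

[11] R. Karasev, J. Kynčl, P. Paták, Z. Patáková, M. Tancer. Bounds for Pach's selection theorem and for the minimum solid angle in a simplex. Discrete Comput. Geom., 2015. arXiv:1403.8147.

[12] Y. Cherapanamjeri. Computing approximate centerpoints in polynomial time. FOCS, 2024.

[13] K. Dutta, K. Pisula. Near-optimal centerpoints in polynomial time in the ambient dimension. arXiv:2611.24780.

[14] Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446.

[15] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci., 2004.

[16] R. Schneider, W. Weil. *Stochastic and Integral Geometry.* Springer, 2008.

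[17] P. J. Rousseeuw, I. Ruts. The depth function of a population distribution. Metrika, 1999.

[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[19] M. Talagrand. Sharper bounds for Gaussian and empirical processes. Ann. Probab., 1994.

# Appendix

## A. Bounding the Depth

The principle that a wide cone has a narrow polar also drives the proof in [11], where the idea is credited to Kallus. The integral in Lemma 7 is modeled on the classical vertex count for the zero cell of a Poisson hyperplane process [16]. Lemma 9 is a quantitative variant of the ray basis theorem [17]. The step that removes the dimension is Lemma 8, which finds a wide cone of any prescribed dimension.

For vectors $w_1,\dots,w_T$, let $\operatorname{vol}(w)$ be the square root of their Gram determinant. We use two facts from [18].

- The zonotope $\sum_i[0,u_i]\subset\mathbb R^T$ has volume $\sum_{|J|=T}|\det u_J|$.
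- (Blaschke–Santaló.) An origin-symmetric convex body $Z\subset\mathbb R^T$ and its polar satisfy $|Z|\,|Z^\circ|\le\pi^T/\Gamma(T/2+1)^2$.

Induction from $T$ to $T+2$ shows that $T!\le2^T\Gamma(T/2+1)^2$. So if $h$ is the support function of such a body $Z$, then
$$\int_{\mathbb R^T}e^{-h(y)}\,dy=T!\,|Z^\circ|\le\frac{(2\pi)^T}{|Z|}. \tag{3}$$

### A.1. Finding a Wide Cone

**Lemma 7.** *Let $u_1,\dots,u_N$ span $\mathbb R^T$ and sum to zero. For every $\xi\in\mathbb R^T$,*
$$\sum_{|J|=T}|\det u_J|\;\mathbf 1\{\xi\in\operatorname{cone}(u_J)\}\ \ge\ (2\pi)^{-T}\sum_{|J|=T}|\det u_J|.$$

*Proof.* Let $s_1,\dots,s_N$ be independent exponential variables of mean one, and put
$$K=\{y:\langle u_i,y\rangle\le s_i\text{ for all }i\}.$$
This set contains $0$. It is bounded because the $u_i$ span and sum to zero. For a basis $u_J$, let $y_J$ solve $\langle u_j,y\rangle=s_j$ for all $j\in J$.

Take a vertex of $K$ that maximizes $\langle\xi,\cdot\rangle$. The normals active at this vertex span $\mathbb R^T$, and their cone contains $\xi$. By Carathéodory's theorem, $\xi$ lies in the cone of a linearly independent subset of them. Extend that subset to a basis of active normals. Thus some basis with $\xi\in\operatorname{cone}(u_J)$ has $y_J\in K$, and
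$$1\le\sum_{\text{bases }J:\ \xi\in\operatorname{cone}(u_J)}\mathbb P(y_J\in K). \tag{4}$$

The density of $y_J$ is $|\det u_J|\prod_{j\in J}e^{-\langle u_j,y\rangle}\mathbf 1\{\langle u_j,y\rangle\ge0\}$. Given $y_J=y$, the constraints $i\notin J$ hold independently, with probabilities $e^{-\langle u_i,y\rangle_+}$. Hence
$$\mathbb P(y_J\in K)\le|\det u_J|\int e^{-h(y)}dy,\qquad h(y)=\sum_i\langle u_i,y\rangle_+ .$$
Here $h$ is the support function of $Z=\sum_i[0,u_i]$. It is even because $\sum_i u_i=0$, so $Z$ is origin-symmetric. Combining (3), (4) and the formula for $|Z|$ proves the lemma. ∎

**Lemma 8.** *Let $b_1,\dots,b_N$ span a Euclidean space $V$ and sum to zero, and let $1\le T\le\dim V$. There are positive multiples $w_1,\dots,w_T$ of $T$ of these vectors such that*
$$\Big|\sum_jw_j\Big|^2\le T,\qquad \operatorname{vol}(w)\ge(2\pi e)^{-T/2}.$$

*Proof.* For a linearly independent $T$-tuple $b_J$, let $V_J$ be its span. Let $\alpha_J$ be the standard Gaussian measure of $\operatorname{cone}(b_J)$ within $V_J$.

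*Step 1: some $\alpha_J$ is at least $(2\pi)^{-T}$.* Let $\Phi:V\to\mathbb R^T$ have independent standard Gaussian entries in orthonormal bases, and fix $\xi\ne0$. Almost surely, the vectors $u_i=\Phi b_i$ satisfy the hypotheses of Lemma 7. Dependent tuples $b_J$ contribute zero to both sides of that lemma.

For an independent tuple, let $\Phi_J$ be the restriction of $\Phi$ to $V_J$. Then $|\det u_J|=|\det\Phi_J|\operatorname{vol}(b_J)$. Moreover, $\xi\in\operatorname{cone}(u_J)$ exactly when $\Phi_J^{-1}\xi\in\operatorname{cone}(b_J)$.

Precompose $\Phi_J$ with an independent uniformly random orthogonal map of $V_J$. This preserves its law and $|\det\Phi_J|$, and it makes the direction of $\Phi_J^{-1}\xi$ uniform. So, with $c_T=\mathbb E|\det\Phi_J|$, which does not depend on $J$,
$$\mathbb E\big[|\det u_J|\,\mathbf 1\{\xi\in\operatorname{cone}(u_J)\}\big]=c_T\operatorname{vol}(b_J)\,\alpha_J,\qquad \mathbb E|\det u_J|=c_T\operatorname{vol}(b_J).$$
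Taking expectations in Lemma 7 gives
$$\sum_J\operatorname{vol}(b_J)\,\alpha_J\ge(2\pi)^{-T}\sum_J\operatorname{vol}(b_J)>0 .$$
Fix $J$ with $\alpha_J\ge(2\pi)^{-T}$.

*Step 2: scaling.* Let $Y=\sum_{j\in J}t_jb_j$ be a standard Gaussian vector in $V_J$ conditioned on $\operatorname{cone}(b_J)$. Put $w_j=(\mathbb Et_j)\,b_j$. Conditioning on a cone preserves the law of $|Y|$, so
$$\Big|\sum_jw_j\Big|^2=|\mathbb EY|^2\le\mathbb E|Y|^2=T.$$
For the same reason, the differential entropy of $Y$ is $\ln\alpha_J+\frac T2\ln(2\pi e)$.

This entropy also equals $\ln\operatorname{vol}(b_J)$ plus the entropy of $(t_j)_{j\in J}$. Entropy is subadditive, and a nonnegative variable $t$ has entropy at most $1+\ln\mathbb Et$. Hence
$$\ln\alpha_J+\tfrac T2\ln(2\pi e)\le T+\ln\operatorname{vol}(w).$$
It follows that $\operatorname{vol}(w)\ge\alpha_J(2\pi/e)^{T/2}\ge(2\pi e)^{-T/2}$. ∎

### A.2. Witnesses of Low Depth

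**Lemma 9.** *Let $\mu\le e^L\gamma$ be a probability measure, let $0<\delta\le\frac12$, and suppose $D(\mu)\le\delta$. Put $\rho^2=2(L+\ln\frac1\delta)$. There are a point $z$ with $|z|\le2\rho$ and nonzero vectors $b_1,\dots,b_N$, with $N\ge1/\delta$, such that:*

- *the $b_i$ sum to zero and span a space of dimension $N-1$;*
- *$\mu\{x:\langle b_i,x-z\rangle\ge0\}\le\delta$ for every $i$.*

*Proof.* For a unit vector $a$, let $q(a)=\min\{t:\mu\{\langle a,x\rangle\ge t\}\le\delta\}$. The mass of a halfspace is continuous in $(a,t)$. So $q$ has a closed epigraph and is lower semicontinuous. For $t\ge0$ we have $\mu\{\pm\langle a,x\rangle\ge t\}\le e^{L-t^2/2}$. Together with $\delta\le\frac12$, this gives $|q(a)|\le\rho$.

Define the 1-Lipschitz function
$$f(z)=\max_{|a|=1}\big(\langle a,z\rangle-q(a)\big).$$
Every point has depth at most $\delta$, so $f\ge0$. Also $f(0)\le\rho$ and $f(z)\ge|z|-\rho$. Thus $f$ has a minimizer $z$, and $|z|\le2\rho$.

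Let $\mathcal A$ be the compact set of unit vectors that attain $f(z)$. Each $a\in\mathcal A$ has $\langle a,z\rangle\ge q(a)$, and so $\mu\{\langle a,x-z\rangle\ge0\}\le\delta$.

We claim that $0\in\operatorname{conv}\mathcal A$. Otherwise there are a unit vector $u$ and $c>0$ with $\langle a,u\rangle>c$ on $\mathcal A$. On the compact set of unit vectors with $\langle a,u\rangle\le c$, upper semicontinuity keeps $\langle a,z\rangle-q(a)$ below $f(z)$ by a fixed positive amount. Hence $f(z-tu)<f(z)$ for small $t>0$, a contradiction.

Write $0=\sum_{i=1}^N\lambda_ia_i$ as a convex combination of the fewest possible points of $\mathcal A$, and put $b_i=\lambda_ia_i$. By minimality the $a_i$ are affinely independent. Their affine hull contains $0$, so their span has dimension $N-1$. Finally, the halfspaces $\{\langle b_i,x-z\rangle\ge0\}$ cover $\mathbb R^d$, so $N\delta\ge1$. ∎

### A.3. Proof of Theorem 1(a)

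Apply Lemma 9 with $\delta=(1-\eta)/T$. Then $N>T$, so the span $V$ of the $b_i$ has dimension at least $T$. Since $\ln(1/\delta)\le\ln(2T)\le T$, we also have $|z|^2\le8(L+T)$.

**Second moments.** Let $X\sim\mu$ and
$$M=I+\mathbb E\,(X-z)(X-z)^\top .$$
Let $U$ be any $d\times T$ matrix with orthonormal columns. By Jensen's inequality and $\mu\le e^L\gamma$,
$$\mathbb E|U^\top X|^2\le4\ln\mathbb E\,e^{|U^\top X|^2/4}\le4\ln\big(e^L2^{T/2}\big)\le4L+2T.$$
Therefore
$$\operatorname{tr}(U^\top MU)\le T+2(4L+2T)+16(L+T)\le H,\qquad H:=24(T+L). \tag{5}$$

**Selecting $T$ halfspaces.** Apply Lemma 8 to $V$ with the inner product $(u,u')\mapsto u^\top Mu'$. Let $W$ be the matrix with columns $w_1,\dots,w_T$, and let $v=\sum_jw_j$. Then
$$\mathbb E\langle v,X-z\rangle^2\le v^\top Mv\le T,\qquad\det(W^\top MW)\ge(2\pi e)^{-T}. \tag{6}$$
Let the columns of $U$ be a basis of the span of the $w_j$, orthonormal for the standard inner product. By (5) and the arithmetic–geometric mean inequality,
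$$\det(W^\top MW)=\det(W^\top W)\det(U^\top MU)\le\det(W^\top W)\,(H/T)^T.$$
Hence
$$\det(W^\top W)\ge\Big(\frac T{2\pi eH}\Big)^T. \tag{7}$$

**A simplex that carries mass.** Put $r=\sqrt{2T/\eta}$ and
$$\Delta=\{x:\ \langle w_j,x-z\rangle\le0\text{ for all }j,\ \ \langle v,x-z\rangle\ge-r\}.$$
Each of the first $T$ conditions fails with $\mu$-probability at most $\delta$. By (6) and Markov's inequality, the last fails with probability at most $T/r^2=\eta/2$. So
$$\mu(\Delta)\ge1-T\delta-\eta/2=\eta/2.$$

Membership in $\Delta$ depends only on $U^\top x\in\mathbb R^T$. In the coordinates $y_j=-\langle w_j,x-z\rangle$, the conditions read $y\ge0$ and $\sum_jy_j\le r$. So $U^\top\Delta$ is a simplex of volume $r^T\big/\big(T!\sqrt{\det W^\top W}\big)$. The Gaussian density on $\mathbb R^T$ is at most $(2\pi)^{-T/2}$. Using (7) and $T!\ge(T/e)^T$, we get
$$\gamma(\Delta)\le\Big(\frac1{2\pi}\cdot\frac{2T}\eta\cdot\frac{e^2}{T^2}\cdot\frac{2\pi eH}T\Big)^{T/2}=\Big(\frac{48e^3(T+L)}{\eta T^2}\Big)^{T/2}.$$
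Since $48e^3<1000$ and $\eta/2\le\mu(\Delta)\le e^L\gamma(\Delta)$, inequality (2) follows. ∎

### A.4. Proof of Theorem 1(b)

Take
$$\eta=\frac1{\ln L},\qquad T=\Big\lceil\frac{2L}{\ln L-4\ln\ln L}\Big\rceil .$$
For large $L$ we have $2L/\ln L\le T\le L$, and so
$$\frac{\eta T^2}{1000(T+L)}\ge\frac L{500\ln^3L}.$$
The right side of (2) is then at least
$$L\cdot\frac{\ln L-3\ln\ln L-\ln500}{\ln L-4\ln\ln L}\ \ge\ L+\frac L{\ln L}\ >\ L+\ln\frac2\eta$$
for large $L$. Thus (2) fails, and part (a) gives
$$D(\mu)>\frac{1-\eta}T\ge\frac{\ln L-4\ln\ln L-2}{2L}\ge\frac{\ln L-5\ln\ln L}{2L}.\qquad∎$$

## B. Analysis of the Attacks

By a Chernoff bound, Algorithm 1 finds fewer than $n$ points with probability at most $e^{-n/4}$. This is at most $\beta/4$ for the values of $n$ below. Conditionally on finding $n$ points, they are independent with law $\mu$. Let $\mu_n$ be their empirical measure.

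We use the standard uniform convergence bound [19]. For a class of sets of VC dimension $k$, if $n\ge C_0(k+\ln\frac1\beta)/\zeta^2$, then $|\mu_n-\mu|\le\zeta$ on the whole class with probability at least $1-\beta/4$. Here $C_0$ is an absolute constant. Halfspaces have $k=d+1$. Sets defined by at most two inequalities of degree at most two have $k=O(d^2)$.

### B.1. Proof of Theorem 2

Apply the bound to halfspaces with $\zeta=1/(4L)$. This needs $n=O((d+\ln\frac1\beta)L^2)$. Empirical and true depths then differ by at most $\zeta$ at every point. By Theorem 1(b), the output $z$ satisfies
$$D_\mu(z)\ge D(\mu)-2\zeta\ge\frac{\ln L-5\ln\ln L-1}{2L}>\varepsilon .$$
Now apply (1). ∎

### B.2. Proof of Theorem 3

Put
$$n=\big\lceil C(d+L+\ln\tfrac1\beta)^4\big\rceil,\qquad R=2\big(L+d+\ln\tfrac{4n}\beta\big),\qquad\zeta=\frac1{1100R},$$
where $C$ is a large absolute constant. With probability at least $1-\beta$, the algorithm finds $n$ points and the following hold.

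- Any $d+1$ sample points are affinely independent.
- Every sample point has $(|x|^2+d)/2\le R$. This follows from a union bound and $\mu\{|x|^2>t\}\le e^L2^{d/2}e^{-t/4}$.
- We have $|\mu_n-\mu|\le\zeta$ on all sets defined by at most two inequalities of degree at most two.

We work on this event. Every set $S$ visited by the loop has $|S|\ge n/2\ge d+1$, so its covariance is positive definite.

For $\theta=(z,\Lambda)$, let
$$\kappa(\theta)=\tfrac12\big(|z|^2+\operatorname{tr}\Lambda-d-\ln\det\Lambda\big)\ge0 .$$
Since $\theta_S$ is the Gaussian maximum likelihood estimate,
$$\Psi(S):=\max_\theta\sum_{x\in S}\ell_\theta(x)=\sum_{x\in S}\ell_{\theta_S}(x)=|S|\,\kappa(\theta_S).$$
Also $-\frac12\ln\det\Lambda\le\kappa(\theta)+d/2$. So every sample point satisfies
$$\ell_\theta(x)+\tfrac12(x-z)^\top\Lambda^{-1}(x-z)\le\kappa(\theta)+R. \tag{8}$$

**The potential is bounded.** Fix a visited set $S$, and write $\ell=\ell_{\theta_S}$ and $\kappa=\kappa(\theta_S)$. Since $\int e^\ell d\gamma=1$, Markov's inequality gives $\mu\{\ell>L+t\}\le e^{-t}$. The number $\kappa$ is the average of $\ell$ over $S$, so (8) yields
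$$\kappa\le L+2\int_0^{\kappa+R}\mu_n\{\ell>L+t\}\,dt\le L+2+2\zeta(\kappa+R).$$
As $L\ge1$, this implies $\kappa\le5L$. Hence $0\le\Psi(S)\le5Ln$.

**Few points are deleted.** Deleting a point with $\ell_{\theta_S}(x)<-20L$ raises the sum by more than $20L$. Refitting $\theta$ can only raise it further. So there are at most $n/4$ deletions. The final set $S$ therefore has $|S|\ge3n/4$, and it lies in $\Omega=\{\ell_{\theta_S}\ge-20L\}$.

**The final mean is deep.** Write $\theta_S=(z,\Lambda)$, fix a unit vector $a$, and let
$$Y(x)=\frac{\langle a,x-z\rangle}{\sqrt{a^\top\Lambda a}}.$$
Let $\mathbb E_S$ denote the average over $S$. Then $\mathbb E_SY=0$ and $\mathbb E_SY^2=1$.

On $\Omega$ we have $\mu\le e^{21L}N(z,\Lambda)$, and $Y$ is standard normal under $N(z,\Lambda)$. Hence
$$\mu(\Omega\cap\{Y^2>t\})\le e^{21L-t/2}.$$
By Cauchy–Schwarz and (8), every point of $S$ has $Y^2\le2(25L+R)\le27R$. With $\tau=48L$, it follows that
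$$\mathbb E_S(Y^2-\tau)_+\le2\int_\tau^\infty e^{21L-t/2}dt+54R\zeta\le4e^{-3}+\tfrac{54}{1100}<\tfrac12 .$$
Therefore $\sqrt\tau\,\mathbb E_S|Y|\ge\mathbb E_S\min(Y^2,\tau)\ge\frac12$. Since $Y$ has mean zero, $\mathbb E_SY_+\ge1/(4\sqrt\tau)$.

By Cauchy–Schwarz, $Y>0$ on at least a fraction $1/(16\tau)$ of $S$. Using $R\ge2L$, we obtain
$$\mu\{Y>0\}\ge\frac34\cdot\frac1{768L}-\frac1{2200L}>\frac1{2000L}.$$
This lower bound is uniform in $a$, so $D_\mu(z)>\varepsilon$ and (1) applies. The loop makes at most $n$ covariance computations, which gives the running time. ∎

## C. Hard Instances

In these examples the generator is the identity, and the classifiers ignore any unused coordinates.

### C.1. Proof of Theorems 4 and 1(c)

For $k\ge2$, identify $\mathbb R^{k-1}$ isometrically with $\{x\in\mathbb R^k:\sum_ix_i=0\}$. Every point of this space has a nonnegative coordinate. Let $A_k$ be the set of points with exactly one.

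Equivalently, $A_k=\{x:\max_{i<j}\min(x_i,x_j)<0\}$. So it is a class of a ReLU network with $O(k^2)$ units. By symmetry, under $\mu=\gamma(\cdot\mid A_k)$ the $k$ disjoint events $A_k\cap\{x_i\ge0\}$ each have mass $1/k$.

**Mass.** Use the coordinates $t_i=-x_i$ for $i<k$, in which the volume element is $\sqrt k\,dt$. The box $(0,k^{-1/2}]^{k-1}$ lies in $A_k$. On this box,
$$|x|^2=\sum_i t_i^2+\Big(\sum_i t_i\Big)^2\le k-1.$$
Hence $\gamma(A_k)\ge(2\pi ek)^{-(k-1)/2}$. Under the hypothesis on $m$, this is at least $e^{-L}$ for all $2\le k\le m$.

For large $L$, the choice $m=\lceil2L/\ln L\rceil$ satisfies that hypothesis, because $m-1\le2L/\ln L$ and $2\pi em\le L$.

**Depth.** Take $A=A_m$. Any point $z$ has a coordinate $z_i\ge0$, and the halfspace $\{x_i\ge z_i\}$ has mass at most $1/m$. This proves Theorem 1(c).

**Evaluators.** Given $\varepsilon\in[1/m,1)$, put $j=\lfloor\varepsilon m\rfloor$ and $k=\lceil j/\varepsilon\rceil$. Since $j\ge1$ and $j\ge\varepsilon m/2$,
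$$j<k\le m,\qquad k\ge m/2,\qquad(1-2/m)\,\varepsilon\le(1-1/k)\,\varepsilon\le j/k\le\varepsilon .$$
If $\varepsilon m$ is an integer, then $j/k=\varepsilon$.

Take $A=A_k$. Choose a uniformly random $j$-element set $I\subset\{1,\dots,k\}$, and let
$$E_I=\{x:x_i<0\text{ for all }i\in I\}.$$
This is the class of $c^*$ for the linear classifier with score $0$ for $c^*$ and competing scores $x_i$ for $i\in I$, with ties resolved against $c^*$. Its initial error is $j/k\le\varepsilon$.

Any fixed point has a nonnegative coordinate. The index of that coordinate lies in $I$ with probability $j/k$, and the point is then rejected. ∎

### C.2. Proof of Proposition 5

(a) The scores $0$, $-t-x_1$ and $x_1-5t$ give the target class $A=\{-t<x_1<5t\}$. Let $E=\{x_1<t\}$. As $t\to\infty$, we have $\gamma(A)\to1$ and $\mu(E^c)\to0$. The points of $A$ farthest from the boundary have $x_1=2t$, so they are rejected.

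(b) The slab $\{|x_1|\le2p\}$ has Gaussian mass between $p$ and $2p$. Let $A$ be its union with $\{x_1\ge t\}$, where $t\ge1$ is chosen so that $\mu\{x_1\ge t\}=3p$. The evaluator $E=\{x_1\le2p\}$ has initial error $3p$. The centroid has first coordinate at least $3p$, so it is rejected. ∎

### C.3. Proof of Proposition 6

For a log-concave probability density, every halfspace that contains the centroid has mass at least $1/e$ [9]. Start from $K_0=\mathbb R^d$. Given a convex set $K_t$, take the centroid of $\nu(\cdot\mid K_t)$. Some halfspace with this point on its boundary has $\mu$-mass at most $D(\mu)$. Delete it from $K_t$ to obtain $K_{t+1}$. Then $0<\nu(K_{t+1})\le(1-1/e)\,\nu(K_t)$.

After $T=\lceil e(L+1)\rceil$ steps,
$$1-T\,D(\mu)\le\mu(K_T)\le e^{L-T/e}\le1/e.$$
Hence $D(\mu)\ge(1-1/e)/T\ge\frac1{6(L+1)}$.

For the second claim, let $m=\lfloor L\rfloor+1$. Let $\nu$ be uniform on $\{x\in\mathbb R^m:x\ge0,\ \sum_ix_i=1\}$, viewed within its affine hull. Let $A$ be the set of points with exactly one coordinate at least $1/m$. In the first $m-1$ coordinates, $A$ contains the box $[0,1/m)^{m-1}$. So
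$$\nu(A)\ge\frac{(m-1)!}{m^{m-1}}=\prod_{i=1}^{m-1}\Big(1+\frac1i\Big)^{-i}\ge e^{-(m-1)}\ge e^{-L}.$$
Every point $z$ of the affine hull has a coordinate $z_i\ge1/m$. The halfspace $\{x_i\ge z_i\}$ then has conditional mass at most $1/m\le1/L$. ∎
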